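# Footprints as Oracles: Optimally Recovering Individual World Latents under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural Diversity asks that different latents affect different sets of observed variables. With exact Jacobians and no cancellation, every such pattern of footprints identifies the individual latents of a linearly identified representation. We ask how much Jacobian error a given pattern can withstand. For the worst linear readout of the latents, the optimal noise amplification of every pattern equals, up to universal constants, the *quantum query complexity* of naming a latent from its footprint. Disjoint footprints therefore amplify noise by $\sqrt d$, the worst possible order, while nested footprints amplify it by only $\log d$. The footprints themselves are recoverable below the noise-to-signal ratio $1/(2\sqrt{v+1})$, where $v$ is their VC dimension, and this threshold is exact for every $v$. Below it, one polynomial-time estimator attains all our error bounds without being told the pattern. In the noise model of the existing stability theorem for DSReg, we replace an implicit margin by an explicit rate, under which the loss in mean correlation is bounded independently of dimension.

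## 1 Introduction

In a Gaussian latent world, a joint-embedding predictive architecture (JEPA) learns the latent state up to a rotation (Klindt et al., 2026). Zheng et al. (2026a) remove that rotation by examining which observed variables each latent affects. Their criterion, DSReg, succeeds when these *footprints* are pairwise distinct and derivatives do not cancel. Distinctness, which they call Structural Diversity, is weaker than earlier conditions on Jacobian supports (Zheng et al., 2022; Ng et al., 2023).

Distinctness is a yes-or-no property. It holds when every latent has a private sensor, and it holds when the footprints form a chain whose neighbors differ in one sensor. Real Jacobians are estimated, however, and real latents leak outside their footprints. The existing stability guarantee depends on a margin that is shown to be positive by compactness. It does not say which patterns are fragile, or whether another estimator could do better. This leaves a basic question:

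<p align="center"><i>How much noise can a given pattern of footprints withstand?</i></p>

**Contributions.** We answer with matching upper and lower bounds. Treat a footprint as an oracle that reports whether a chosen observed variable belongs to it. The error of the worst readout is governed by the number of quantum queries needed to identify the oracle. The error of the worst single latent is governed by its fractional certificate complexity (Theorem 2). Both statements hold for every pattern and every noise level.

We then find the exact noise threshold for recovering footprints of a given VC dimension (Theorem 3). We also give sharp bounds on the average error (Theorems 4 and 5) and an efficient estimator (Theorem 6). All estimators are classical. In the noise model of Zheng et al. (2026a), a constant noise level is tolerable for every pattern, whereas their thresholded criterion can fail at level $d^{-1/2}$.

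## 2 Preliminaries

Let $d\ge2$. A *world* consists of latents $z\sim\mu=\mathcal N(0,I_d)$, observations $x=g(z)\in\mathbb R^p$ with square-integrable partial derivatives, and a representation $h=Qz$. Here $Q\in O(d)$ has columns $q_1,\dots,q_d$.

The footprint $\mathcal S_i\subseteq[p]$ consists of those $r$ for which $\partial x_r/\partial z_i\ne0$ in $L^2(\mu)$. The *pattern* is $\mathcal S=\{\mathcal S_1,\dots,\mathcal S_d\}$. Let $\Pi_r$ be the coordinate projection onto $\{i:r\in\mathcal S_i\}$, and put $P_r=Q\Pi_rQ^\top$. We view row $r$ of $\partial x/\partial h$ as the operator
$$J_r:\mathbb R^d\to L^2(\mu),\qquad J_ru=(\partial x_r/\partial h)\,u,$$
where derivatives are regarded as functions of $h$. Thus $J_r=J_rP_r$. A world is *admissible* if it satisfies the following two assumptions of Zheng et al. (2026a), the second with a fixed margin $\sigma>0$.

**Assumption 1 (Structural Diversity).** No two latents have the same footprint.

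**Assumption 2 (No cancellation).** For every $r$, the Gram matrix of the nonzero derivatives $\partial x_r/\partial z_i$ is at least $\sigma^2I$. Equivalently, $\|J_ru\|\ge\sigma\|P_ru\|$ for all $u$.

**Two kinds of noise.** An estimator receives perturbed rows $\widehat J_r$ and returns $\widehat Q\in O(d)$, which defines estimated latents $\widehat Q^\top h$. Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. We allow arbitrary perturbations that satisfy, for all $r$,
$$\|\widehat J_r-J_r\|\le\varepsilon\quad\text{(directional noise)},\qquad\text{or}\qquad\|\widehat J_r-J_r\|_F\le\varepsilon\quad\text{(row noise)}.$$
The first bounds the root-mean-square error of each directional derivative. The second bounds that of the whole gradient, and implies the first. Zheng et al. (2026a) bound the gradient error almost everywhere, which implies both. We write $\|\cdot\|_\star$ for the norm of the model in use, and set $\eta=\varepsilon/\sigma$.

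**Three kinds of error.** Define $\ell_\bullet(\widehat Q,Q)=\min_\Sigma\|\widehat Q\Sigma-Q\|_\bullet$, where $\Sigma$ ranges over signed permutations.

- The operator norm gives $\ell_{\rm op}$, the root-mean-square error of the worst unit-norm linear readout of the latents.
- The largest column norm gives $\ell_{\rm col}$, the error of the worst single latent.
- The Frobenius norm gives $\ell_F$. The mean correlation coefficient satisfies $1-\mathrm{MCC}=\ell_F^2/(2d)$.

The *feasible estimator* returns the rotation of any admissible world within noise $\varepsilon$ of the data. It is not told the pattern.

**Definition 1 (Optimal error).** The optimal error for $\mathcal S$ is $\asymp\Phi$ if two statements hold with universal constants $c,C>0$. The feasible estimator has error at most $C\Phi$ for every admissible world with pattern $\mathcal S$ and every allowed perturbation. Every estimator, even one that is told $\mathcal S$, has error at least $c\Phi$ for some such world and perturbation.

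**Query complexity.** Let $\mathrm{Quant}(\mathcal S)$ be the least number of quantum membership queries to an unknown $\mathcal S_i\in\mathcal S$ that identify $i$ with probability at least $2/3$. Let $\Delta_r(i,j)=\mathbf 1\{r\in\mathcal S_i\triangle\mathcal S_j\}$, and let $\circ$ be the entrywise product. The general adversary bound (Høyer et al., 2007) for this task is
$$\mathrm{Adv}(\mathcal S)=\max\{\|\Gamma\|:\ \Gamma\text{ real symmetric with zero diagonal},\ \|\Gamma\circ\Delta_r\|\le1\text{ for all }r\}.$$

**Theorem 1 (Lee et al., 2011, Theorem 1.1).** *$\mathrm{Quant}(\mathcal S)$ and $\mathrm{Adv}(\mathcal S)$ agree up to universal constant factors.*

Three classical parameters also appear. Say that weights $\lambda\in\mathbb R_{\ge0}^p$ *separate* $i$ and $j$ if $\sum_r\lambda_r\Delta_r(i,j)\ge1$.

- The *fractional certificate complexity* $\mathrm{FC}$ is the least total weight that separates $j$ from all other latents, maximized over $j$.
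- The *fractional test cover number* $\mathrm{TC}$ is the least total weight that separates all pairs at once.
- The *VC dimension* $v$ is the largest size of a set $T\subseteq[p]$ all of whose subsets have the form $\mathcal S_i\cap T$. Note that $1\le v\le\log_2d$.

## 3 Noise tolerance from Structural Diversity

Section 3.1 determines the worst-readout and worst-latent errors of each pattern. Section 3.2 treats the footprints themselves and the average error. Section 3.3 makes recovery efficient. Proofs are in Appendix A.

### 3.1 From distinct footprints to query complexity

**What noise can hide.** Whether two worlds can be confused depends on their projections $P_r$.

**Lemma 1 (Projection bridge).** *If two admissible worlds fit the same data, then for every $r$ we have $\|P_r-P_r'\|\le2\eta$ under directional noise and $\|P_r-P_r'\|_F^2\le8\eta^2$ under row noise. Conversely, any two structurally diverse patterns and rotations with $\max_r\|P_r-P'_r\|_\star\le2\eta$ are realized by admissible worlds that fit the same data.*

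Put $U=Q^\top Q'$. Then
$$Q^\top(P_r-P_r')Q'=\Pi_rU-U\Pi_r'=\Big[\big(\mathbf 1\{r\in\mathcal S_i\}-\mathbf 1\{r\in\mathcal S_j'\}\big)U_{ij}\Big]_{ij}.\tag{1}$$
Moreover, every matrix $A$ satisfies
$$\Pi_rA-A\Pi_r=(2\Pi_r-I)(A\circ\Delta_r),\tag{2}$$
and $2\Pi_r-I$ is orthogonal. So when the two patterns agree, a rotation $U$ can hide in directional noise exactly when $\|U\circ\Delta_r\|\le2\eta$ for all $r$. These are the constraints of the adversary bound. The resulting rate persists even though the competing world may have a different pattern and $U$ may be far from the identity.

**Theorem 2 (Noise amplification is query complexity).** *Under directional noise, for every structurally diverse pattern and every $\eta>0$, the optimal errors are*
$$\ell_{\rm op}\asymp\min\{1,\ \eta\,\mathrm{Quant}(\mathcal S)\},\qquad\ell_{\rm col}\asymp\min\{1,\ \eta\sqrt{\mathrm{FC}(\mathcal S)}\}.$$
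*With $\mathrm{Adv}$ in place of $\mathrm{Quant}$, one may take $c=1/5$ and $C=10$ in both statements.*

> **Insight.** A direction in representation space is a superposition of latents, and $P_r$ asks all of them the same membership question at once. A mixing that each observed variable barely notices is also a witness that each query makes little progress.

### 3.2 Footprint recovery and average error

**When the footprints can be read.** Before the rotation is known, no entry of the Jacobian support is visible. Ranks of groups of rows are visible, and groups of size $v+1$ suffice to reconstruct the whole pattern.

**Theorem 3 (Exact threshold for footprints).** *Consider directional noise. If the true pattern has VC dimension $v$ and*
$$\eta<\frac1{2\sqrt{v+1}},\tag{3}$$
*then every admissible world that fits the data has that pattern. It can be computed in polynomial time from $\varepsilon$ and the matrices $\widehat G_r=\widehat J_r^{\,*}\widehat J_r$. Conversely, for every $v\ge1$, every $d\ge2^v$ and every $\eta$ violating (3), two admissible worlds with different patterns, both of VC dimension $v$, fit the same data.*

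**The average latent is well conditioned.** A single latent can be fragile. If $\mathcal S_d=\{d\}$ and $\mathcal S_i=\{i,d\}$ for $i<d$, then $\mathrm{FC}=d-1$. Orthogonality prevents many latents from suffering such amplification at once.

**Theorem 4 (Mean correlation under directional noise).** *Let $L=\min\{\log_2d,\ 80v^2\}$. For every structurally diverse pattern and every $\eta$, the feasible estimator satisfies*
$$1-\mathrm{MCC}\le8\eta^2L.$$
*If $d=2^k$ and the footprints are all subsets of $[k]$, every estimator incurs $1-\mathrm{MCC}\ge\min\{\eta^2k/8,\ 1/64\}$ on some instance.*

**Row noise has a dimension-free threshold.** Theorem 3 of Zheng et al. (2026a) concerns the number of Jacobian entries that exceed a threshold $\tau>\varepsilon$. It gives $\ell_F<\delta$ for minimizers of this count when $\tau+\varepsilon<\sigma\rho^*(\delta)$. Their margin $\rho^*(\delta)$ is a minimum over all rotations that are $\delta$-far from signed permutations. For the same loss and a weaker noise assumption, the optimal rate is given by a linear program.

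**Theorem 5 (Optimal rate under row noise).** *Under row noise with $\eta\le1/4$, every admissible world that fits the data has the true pattern. The optimal error is*
$$\ell_F\asymp\eta\sqrt{\mathrm{TC}(\mathcal S)},$$
*with $c=1/6$ and $C=4$. Since $\mathrm{TC}\le d-1$, the feasible estimator has $1-\mathrm{MCC}\le8\eta^2$ for every pattern in every dimension.*

The thresholded count admits no such guarantee. Take $g(z)=z$ with exact Jacobians and $d$ a power of two. If $\varepsilon\ge d^{-1/2}$, a normalized Hadamard mixing has no entry above any permitted threshold. It therefore minimizes the count, although its MCC is $d^{-1/2}$.

### 3.3 A polynomial-time estimator

The feasible estimator searches over all worlds. Algorithm 1 avoids this search. It first reads the pattern from ranks, and then relaxes each $q_jq_j^\top$ to a positive semidefinite matrix.

> **Algorithm 1: count, relax, round**
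>
> 1. Compute the footprints by Theorem 3.
> 2. Let $\widehat P_r$ project onto the top $\operatorname{rank}(\Pi_r)$ eigenvectors of $\widehat G_r$. Set $M_{rj}=\widehat P_r-\mathbf 1\{r\in\mathcal S_j\}I$.
> 3. Minimize $s$ over $X_1,\dots,X_d\succeq0$ with $\operatorname{tr}X_j=1$ and $\sum_jX_j=I$, subject to
> $$\operatorname{tr}(M_{rj}X_jM_{rj})\le s\quad\text{for all }r,j,\qquad\sum_jM_{rj}X_jM_{rj}\preceq sI\quad\text{for all }r.$$
> Under row noise, also require $\sum_j\operatorname{tr}(M_{rj}X_jM_{rj})\le s$ for all $r$.
> 4. Let $u_j$ be a top unit eigenvector of $X_j$, and let $Y$ have columns $y_j=X_j^{1/2}u_j$.
> 5. Return an orthogonal polar factor $\widehat Q$ of $Y$.

**Theorem 6 (One estimator attains all the bounds).** *Under (3), Algorithm 1 simultaneously satisfies*
$$\ell_{\rm op}\le72\,\eta\,\mathrm{Adv},\qquad\ell_{\rm col}\le18\,\eta\sqrt{\mathrm{FC}},\qquad1-\mathrm{MCC}\le162\,\eta^2L.$$
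*Under row noise it also satisfies $\ell_F\le18\,\eta\sqrt{\mathrm{TC}}$.*

Polynomial time here means polynomially many arithmetic operations and eigendecompositions, plus one semidefinite program of polynomial size solved to additive accuracy $\eta^2$. The proof does not use Gaussianity. It also applies when $\mu$ is the empirical measure on a set of anchor points on which Assumption 2 holds.

> **Insight.** Noise small enough to leave the footprints readable is also small enough for convex recovery. The algorithm never computes the complexity measures that describe its error.

## 4 Examples

We report no experiments. The table evaluates the parameters on four patterns, with $d=2^k\ge4$.

| Pattern | Query problem | $\mathrm{Quant}$ | $\mathrm{FC}$ | $\mathrm{TC}$ | $v$ |
|---|---|---|---|---|---|
| Disjoint: $\mathcal S_i=\{i\}$ | Unordered search | $\Theta(\sqrt d)$ | $1$ | $d/2$ | $1$ |
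| Nested: $\mathcal S_i=\{i,\dots,d\}$ | Ordered search | $\Theta(\log d)$ | $2$ | $d-1$ | $1$ |
| All subsets of $[k]$ | Reading $k$ bits | $\Theta(\log d)$ | $k$ | $k$ | $k$ |
| Parity: $\mathcal S_i=\{r\in\mathbb F_2^k:\langle r,i\rangle=0\}$ | Bernstein–Vazirani | $1$ | $\le2$ | $\le2$ | $k$ |

The quantum entries come from Grover (1996) and Bennett et al. (1997), from Høyer et al. (2002), from taking $\Gamma$ to be the adjacency matrix of the cube, and from Bernstein and Vazirani (1997), respectively.

### 4.1 Sparse worlds have the most fragile readouts

Every pattern has $\mathrm{Quant}=O(\sqrt d)$ (Ambainis et al., 2004; Kothari, 2014). Suppose that each observed variable depends on at most $s$ latents. Taking $\Gamma=\mathbf 1\mathbf 1^\top-I$ gives $\mathrm{Adv}\ge\sqrt{(d-1)/s}$. Hence every pattern with bounded $s$ has the largest possible order of amplification, however many observed variables it has. Each latent may be accurate while the errors add up coherently in one readout.

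### 4.2 Overlap can protect the latents

Nested footprints violate the support conditions that preceded Structural Diversity. Yet their worst readout amplifies noise by $\log d$, against $\sqrt d$ for private sensors. Parity footprints cover at least half of the observations, and all their amplification factors are bounded.

## 5 Discussion

Structural Diversity guarantees that the latents can be recovered, and the query complexity of the footprints determines how accurately. Because $\mathrm{Adv}$ is the value of a semidefinite program, candidate sensor layouts or feature maps can be compared from their footprints alone.

The results have several limits. We assume the linear premise $h=Qz$ exactly. The lower bounds concern worst-case perturbations in the two mean-square models, and we do not claim them for almost-everywhere bounded noise or independent sampling noise. Efficiency is proved only under (3). Finally, for MCC under directional noise we determine the worst case in $d$, but give no formula for each pattern. The worst case in $v$ lies between orders $v$ and $v^2$.

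## A Proofs

**Proof notation.** When two worlds fit the same data, the unprimed one is the true world. We write $U=Q^\top Q'$ and $W=U\circ U$, so $W$ is doubly stochastic. Once the patterns are known to agree, we relabel so that $\mathcal S'_j=\mathcal S_j$ and choose signs so that $U_{jj}\ge0$. For a projection $P$, we write $P^\perp=I-P$.

**Two combinatorial facts.** Any $m\ge1$ distinct sets have distinct intersections with some set of at most $m-1$ points (Bondy, 1972). In particular, $\mathrm{TC}\le d-1$. Every nonempty finite family of VC dimension at most $v$ has a member that is distinguished from all other members by at most $40v^2$ points (Hu et al., 2017).

### A.1 Worlds that fit the same data

**Proof of Lemma 1.** *Step 1: common data force close projections.* We have $\|J_r-J'_r\|_\star\le2\varepsilon$ and $J_r'P_r'^\perp=0$. By Assumption 2,
$$\sigma\|P_rP_r'^\perp u\|\le\|J_rP_r'^\perp u\|=\|(J_r-J'_r)P_r'^\perp u\|\qquad\text{for all }u.$$
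So $\|P_rP_r'^\perp\|_\star\le2\eta$, and symmetrically $\|P_r^\perp P_r'\|_\star\le2\eta$. In the decomposition $P_r-P'_r=P_rP_r'^\perp-P_r^\perp P'_r$, the two terms have orthogonal column spaces and orthogonal row spaces. Their operator norms therefore combine by a maximum, and their squared Frobenius norms add.

*Step 2: close projections admit common data.* Take $g_r(z)=\frac\sigma2z^\top\Pi_rz$, and likewise for the second world. Then $J_ru=\sigma h^\top P_ru$. The map $u\mapsto h^\top u$ is an isometry into $L^2(\mu)$. Hence both worlds are admissible, and $\|J_r-J_r'\|_\star=\sigma\|P_r-P_r'\|_\star$. Both fit $\widehat J_r=(J_r+J_r')/2$. ∎

**Remark (The hard instances).** The data in Step 2 are the exact Jacobian of the observations $\frac\sigma4h^\top(P_r+P'_r)h$. So if the perturbation is leakage in the observation map, unlimited samples do not help.

The observations can also be made injective. Append to both worlds the variables $\frac\sigma2\|h+a\|^2$ for $a\in\{0,e_1,\dots,e_d\}$. They determine $h$, satisfy Assumption 2, and lie in every footprint, so none of our parameters changes.

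**Lemma 2 (Hidden rotations).** *Let $A$ be skew-symmetric and $t\ge0$, with $t\|A\circ\Delta_r\|_\star\le2\eta$ for all $r$. For each of the three losses, every estimator has error at least $\frac12\ell(e^{tA},I)$ on some instance with pattern $\mathcal S$.*

*Proof.* We have
$$\Pi_re^{tA}-e^{tA}\Pi_r=\int_0^te^{sA}(\Pi_rA-A\Pi_r)e^{(t-s)A}\,ds.$$
By (2), this matrix has $\star$-norm at most $2\eta$. By (1) and Lemma 1, worlds with rotations $I$ and $e^{tA}$ fit the same data. Each loss is a pseudometric on $O(d)$, so the triangle inequality gives the claim. ∎

**Lemma 3 (Random signs).** *Let $w$ be a symmetric nonnegative matrix with zero diagonal and row sums at most $K$. There is a skew-symmetric $A$ with $A_{ij}^2=w_{ij}$ such that, for all $t\ge0$ with $t^2K\le1/2$,*
$$\ell_F(e^{tA},I)\ge\tfrac t2\|A\|_F.$$

*Proof.* Choose the signs above the diagonal independently and uniformly. Then
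$$\mathbb E\|A^2\|_F^2=\sum_i\Big(\sum_jw_{ij}\Big)^2+\sum_{i\ne k}\sum_jw_{ij}w_{jk}\le2K\sum_{i,j}w_{ij}.$$
Fix signs for which $\|A^2\|_F^2\le2K\|A\|_F^2$. Since $A$ is normal with imaginary spectrum,
$$\|e^{tA}-I-tA\|_F\le\tfrac{t^2}2\|A^2\|_F\le\tfrac t2\|A\|_F.$$
All entries of $tA$ have magnitude at most one. So $I$ is a closest signed permutation to $I+tA$, at distance $t\|A\|_F$. The triangle inequality finishes the proof. ∎

### A.2 From single observations to the whole rotation

**Lemma 4 (Adversary matrices).**

1. *Every real matrix $A$ satisfies $\|A-\operatorname{diag}A\|\le4\,\mathrm{Adv}\,\max_r\|A\circ\Delta_r\|$.*
2. *Some skew-symmetric $A$ has $\max_r\|A\circ\Delta_r\|\le1$ and $\|A\|\ge\mathrm{Adv}/4$.*
3. *Some $A=ae_j^\top-e_ja^\top$ with $a\perp e_j$ has $\max_r\|A\circ\Delta_r\|\le1$ and $\|A\|=\|a\|=\sqrt{\mathrm{FC}}$. Moreover, $1\le\sqrt{\mathrm{FC}}\le\mathrm{Adv}$.*

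*Proof.* For a uniformly random coordinate projection $\Pi$, we have $A-\operatorname{diag}A=4\,\mathbb E[\Pi A\Pi^\perp]$. So some $B=\Pi A\Pi^\perp$ has $\|B\|\ge\|A-\operatorname{diag}A\|/4$. The matrices $B\pm B^\top$ have zero diagonal and norm $\|B\|$. They also satisfy
$$\|(B\pm B^\top)\circ\Delta_r\|=\|B\circ\Delta_r\|\le\|A\circ\Delta_r\|.$$
The plus sign proves part 1. The minus sign, applied to an optimal $\Gamma$, proves part 2.

For part 3, let $j$ attain $\mathrm{FC}$. Linear programming duality gives weights $w_i\ge0$ with $w_j=0$, total $\mathrm{FC}$, and $\sum_iw_i\Delta_r(i,j)\le1$ for all $r$. Put $a_i=\sqrt{w_i}$. Both matrices $ae_j^\top\pm e_ja^\top$ have norm $\sqrt{\mathrm{FC}}$, and their entrywise products with $\Delta_r$ have norm at most one. The symmetric one shows that $\sqrt{\mathrm{FC}}\le\mathrm{Adv}$. Separating even one pair needs total weight one, so $\mathrm{FC}\ge1$. ∎

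**Lemma 5 (Off-diagonal mass).** *Let $W$ be doubly stochastic, and put $\delta_j=1-W_{jj}$.*

1. *If every row sum and column sum of every $W\circ\Delta_r$ is at most $\beta$, then $\max_j\delta_j\le\beta\,\mathrm{FC}$ and $\sum_j\delta_j\le\beta dL$.*
2. *If the entries of every $W\circ\Delta_r$ sum to at most $\beta$, then $\sum_j\delta_j\le\beta\,\mathrm{TC}$.*

*Proof.* *Step 1: fractional bounds.* If $\lambda$ separates $j$ from all other latents, then $\delta_j\le\sum_r\lambda_r\sum_iW_{ij}\Delta_r(i,j)$. This gives the bound by $\mathrm{FC}$. If $\lambda$ separates all pairs, summing over $j$ gives part 2.

*Step 2: the logarithmic bound.* We show by induction that the off-diagonal mass within any $m$ indices is at most $\beta m\log_2m$. This is clear for $m=1$. For $m\ge2$, some observed variable $r$ splits the indices into parts of sizes $1\le a\le b$. The entries between the parts lie in $a$ rows and $a$ columns of $W\circ\Delta_r$, so they total at most $2\beta a$. Concavity of the binary entropy gives
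$$a\log_2a+b\log_2b+2a\le m\log_2m,$$
which closes the induction.

*Step 3: the VC bound.* By the theorem of Hu et al., we can repeatedly remove a latent that at most $40v^2$ observed variables distinguish from all remaining latents. Each removal deletes off-diagonal mass at most $2\beta\cdot40v^2$. ∎

**Proof of Theorem 2.** All errors $\ell_{\rm op}$ and $\ell_{\rm col}$ are at most $2$, and $\mathrm{Adv}\ge\sqrt{\mathrm{FC}}$. For the upper bounds we may therefore assume $\eta\sqrt{\mathrm{FC}}\le1/5$.

*Step 1: a competing world has the same pattern.* Fix $i$, and take weights $\lambda$ of total at most $\mathrm{FC}$ that separate $i$ from the other true latents. Define the stacked matrix
$$\Lambda=\Big(\sqrt{\lambda_r}\,\big(P_r-\mathbf 1\{r\in\mathcal S_i\}I\big)\Big)_{r\in[p]}.$$
Define $\Lambda'$ by replacing $P_r$ with $P_r'$, keeping the same weights and indicators. Lemma 1 gives $\|\Lambda-\Lambda'\|\le2\eta\sqrt{\mathrm{FC}}\le2/5$. We also have $\Lambda q_i=0$ and
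$$\Lambda^\top\Lambda=\sum_k\Big(\sum_r\lambda_r\Delta_r(i,k)\Big)q_kq_k^\top\succeq I-q_iq_i^\top.$$
The matrix $\Lambda'^\top\Lambda'$ is diagonal in the basis $(q'_j)$, and $\|\Lambda'q_i\|\le2/5$. Hence some $j$ has $\|\Lambda'q'_j\|\le2/5$. It follows that
$$1-U_{ij}^2\le\|\Lambda q'_j\|^2\le16/25,$$
so $|U_{ij}|\ge3/5>2\eta$. If some $r$ belonged to $\mathcal S_i\triangle\mathcal S'_j$, then (1) would contradict Lemma 1. Thus each of the $d$ distinct true footprints occurs in the competing world, and the patterns agree.

*Step 2: upper bounds.* Now (1) and (2) give $\|U\circ\Delta_r\|\le2\eta$. The row and column sums of $W\circ\Delta_r$ are the squared row and column norms of $U\circ\Delta_r$, so they are at most $4\eta^2$. Lemma 5 yields $1-U_{jj}\le\delta_j\le4\eta^2\mathrm{FC}$. Thus $\ell_{\rm col}^2\le8\eta^2\mathrm{FC}$. By Lemma 4,
$$\ell_{\rm op}\le\|U-I\|\le8\eta\,\mathrm{Adv}+4\eta^2\mathrm{FC}\le9\eta\,\mathrm{Adv}.$$

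*Step 3: lower bounds.* Let $\eta>0$ be arbitrary. Take $A$ from part 2 of Lemma 4, and put $t=\min\{2\eta,1/(2\|A\|)\}$. Then
$$\|e^{tA}-I\|=2\sin(t\|A\|/2)\in\big[\,0.9\,t\|A\|,\ 1/2\,\big].$$
Every other signed permutation differs from $I$ by at least $\sqrt2$ in some column, so $I$ is the closest one to $e^{tA}$. Lemma 2 gives error at least $0.45\,t\|A\|\ge\frac15\min\{1,\eta\,\mathrm{Adv}\}$.

For $\ell_{\rm col}$, use the matrix from part 3 instead. Then $e^{tA}$ rotates a plane containing $e_j$, so column $j$ of $e^{tA}-I$ has norm $2\sin(t\|A\|/2)$. The same argument applies. ∎

### A.3 Recovering the footprints

**Proof of Theorem 3.** For $T\subseteq[p]$, define $\chi_T(F)=\mathbf 1\{F\cap T=\emptyset\}$ and $N(T)=\sum_i\chi_T(\mathcal S_i)$.

*Step 1: small counts are exact.* Stack the operators $J_r$ for $r\in T$. The result vanishes on the $N(T)$-dimensional span of those $q_i$ with $\mathcal S_i\cap T=\emptyset$. Its other singular values are at least $\sigma$, because $\sum_{r\in T}J_r^*J_r\succeq\sigma^2\sum_{r\in T}P_r$. Noise moves each singular value by at most $\varepsilon\sqrt{|T|}$. For $|T|\le v+1$, this is less than $\sigma/2$. So $N(T)$ is the number of eigenvalues of $\sum_{r\in T}\widehat G_r$ that are at most $|T|\varepsilon^2$.

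*Step 2: small sets span all functions.* Let $\mathcal F_t$ be the set of distinct traces $\mathcal S_i\cap[t]$. Let $V_k$ be the span of the functions $\chi_T$ on $\mathcal F_t$ with $T\subseteq[t]$ and $|T|\le k$. Then $V_t$ contains all functions on $\mathcal F_t$, and
$$V_{k+1}=V_k+\sum_{r\le t}\chi_{\{r\}}V_k.\tag{4}$$
If $|T|=v+1$, some $B\subseteq T$ is not of the form $\mathcal S_i\cap T$. Therefore
$$\prod_{r\in B}(1-\chi_{\{r\}})\prod_{r\in T\setminus B}\chi_{\{r\}}=0\qquad\text{on }\mathcal F_t.$$
Expanding the product gives $\chi_T\in V_v$. Thus $V_{v+1}=V_v$, and by (4), $V_v$ contains all functions.

Equation (4) also constructs a basis of functions $\chi_T$ by Gaussian elimination, one degree at a time, with at most $dp$ candidates per degree. The construction stops when the dimension reaches $|\mathcal F_t|$. It therefore uses only $|T|\le v$, without knowing $v$.

*Step 3: add one observed variable at a time.* Suppose that $\mathcal F_t$ and its multiplicities are known, as they are for $t=0$. Let $n(F)$ count the latents with trace $F$ whose footprints omit $t+1$. For each basis function $\chi_T$,
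$$\sum_{F\in\mathcal F_t}\chi_T(F)\,n(F)=N(T\cup\{t+1\}).$$
This square system is invertible, and Step 1 supplies its right side. Solving it gives $\mathcal F_{t+1}$ with multiplicities. After $p$ rounds we have $\mathcal S$.

Every count used in this run involves at most $v+1$ variables. By Step 1, it is also correct for any other admissible world that fits the data, whatever that world's VC dimension. By induction on $t$, that world has the same traces and multiplicities.

*Step 4: the threshold is exact.* Put $k=v+1$. Let $\mathcal S$ consist of the even subsets of $[k]$, and $\mathcal S'$ of the odd subsets. Each family has $2^v$ members and shatters $[v]$, so each has VC dimension $v$. Following Huang (2019), define
$$H_0=(0),\qquad H_{m+1}=\begin{pmatrix}H_m&I\\I&-H_m\end{pmatrix}.$$
Then $H_k$ is a symmetric signed adjacency matrix of the $k$-cube, and $H_k^2=kI$. Its even-by-odd block, divided by $\sqrt k$, is an orthogonal matrix $U$.

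Take $Q=I$ and $Q'=U$. The matrix in (1) has exactly one nonzero entry in each row and column, of magnitude $k^{-1/2}$. So $\|P_r-P'_r\|=k^{-1/2}\le2\eta$, and Lemma 1 gives two worlds with common data.

For $d>2^v$, add to both worlds the same unrotated latents, each affecting one new private variable. No set of size at least two containing a private variable is shattered. The set $[k]$ has at most $2^v+1<2^k$ traces. So both VC dimensions remain $v$. ∎

### A.4 Average error

**Proof of Theorem 4.** If (3) fails, then $8\eta^2L\ge8\eta^2v\ge1$, and the upper bound is trivial. Otherwise the patterns agree by Theorem 3. As in Step 2 of the proof of Theorem 2, Lemma 5 applies with $\beta=4\eta^2$. Hence $1-\mathrm{MCC}\le\frac1d\sum_j\delta_j\le4\eta^2L$.

For the lower bound, apply Lemma 3 to the adjacency matrix of the $k$-cube, with $K=k$ and $t=\min\{2\eta,(2k)^{-1/2}\}$. Each $A\circ\Delta_r$ is a signed permutation matrix and has norm one. Lemma 2 gives $\ell_F\ge\frac t4\sqrt{dk}$, which means $1-\mathrm{MCC}\ge t^2k/32$. ∎

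**Proof of Theorem 5.** *Step 1: the patterns agree.* By (1) and Lemma 1,
$$\sum_{i,j}W_{ij}\,\mathbf 1\{r\in\mathcal S_i\triangle\mathcal S_j'\}\le8\eta^2\le\tfrac12\qquad\text{for all }r.\tag{5}$$
Suppose that $\mathcal S\setminus\mathcal S'$ and $\mathcal S'\setminus\mathcal S$ each have $m\ge1$ members. Choose $T$ of size at most $2m-1$ that distinguishes these $2m$ sets. There is a $\{0,1\}$-valued function $f(F)$, depending only on $F\cap T$, that equals one on $\mathcal S\setminus\mathcal S'$ and zero on $\mathcal S'\setminus\mathcal S$. The common footprints cancel, so
$$m=\sum_if(\mathcal S_i)-\sum_jf(\mathcal S_j')=\sum_{i,j}W_{ij}\big(f(\mathcal S_i)-f(\mathcal S_j')\big)\le\frac{|T|}2<m.$$
This is a contradiction.

*Step 2: upper bound.* By (5) and Lemma 5, $\ell_F^2\le2\sum_j\delta_j\le16\eta^2\,\mathrm{TC}$.

*Step 3: a witness with bounded row sums.* Maximize $\sum_{i<j}w_{ij}$ over symmetric $w\ge0$ with zero diagonal, subject to
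$$\sum_{i<j}w_{ij}\Delta_r(i,j)\le1\quad\text{for all }r,\qquad\sum_jw_{ij}\le1\quad\text{for all }i.$$
We claim that the optimal value $V$ is at least $\mathrm{TC}/8$. By duality, $V=\sum_r\lambda_r+\sum_ib_i$ for some $\lambda,b\ge0$ such that
$$\rho(i,j)+b_i+b_j\ge1\quad\text{for }i\ne j,\qquad\text{where }\rho(i,j)=\sum_r\lambda_r\Delta_r(i,j).$$
The function $\rho$ is a pseudometric. Call $i$ *heavy* if $b_i\ge1/4$, and *light* otherwise. Distinct light indices are more than $1/2$ apart. Each heavy index therefore has at most one light index at distance less than $1/4$.

The heavy indices and these neighbors form a set of size at most $8\sum_ib_i$. This set contains both members of every pair of distinct indices at distance less than $1/4$. By Bondy's theorem, at most $8\sum_ib_i$ observed variables distinguish its members. Adding their indicator to $4\lambda$ separates all pairs, so $\mathrm{TC}\le8V$.

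*Step 4: lower bound.* Apply Lemma 3 to an optimal $w$, with $K=1$ and $t=\sqrt2\,\eta$. Then $\|A\circ\Delta_r\|_F\le\sqrt2$ and $\|A\|_F^2=2V\ge\mathrm{TC}/4$. Lemma 2 gives error at least $\frac t4\|A\|_F\ge\eta\sqrt{\mathrm{TC}}/6$. ∎

### A.5 The estimator

**Proof of Theorem 6.** By Theorem 3, the computed footprints are correct. Label the true latents accordingly, and put $\theta=3\eta$.

*Step 1: the projections are accurate.* The top $\operatorname{rank}(\Pi_r)$ singular values of $\widehat J_r$ are at least $\sigma-\varepsilon$. Therefore
$$(\sigma-\varepsilon)\|\widehat P_rP_r^\perp\|_\star\le\|\widehat J_rP_r^\perp\|_\star\le\varepsilon.$$
The two projections have equal rank, so $\widehat P_rP_r^\perp$ and $\widehat P_r^\perp P_r$ have the same singular values. Since $\eta<1/(2\sqrt2)$, the decomposition used for Lemma 1 gives
$$\|\widehat P_r-P_r\|_\star\le\frac{\sqrt2\,\eta}{1-\eta}\le2.2\,\eta.$$

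*Step 2: the program has a small value.* We have $M_{rj}q_j=(\widehat P_r-P_r)q_j$. Hence $X_j=q_jq_j^\top$ is feasible with $s=(2.2\eta)^2$. A feasible point within $\eta^2$ of optimal therefore has $s\le\theta^2$.

*Step 3: such a point has little off-diagonal mass.* Define
$$Z_{rj}=\big(P_r-\mathbf 1\{r\in\mathcal S_j\}I\big)X_j^{1/2}=M_{rj}X_j^{1/2}+(P_r-\widehat P_r)X_j^{1/2},$$
and let $Z_r=[Z_{r1},\dots,Z_{rd}]$. Each $X_j^{1/2}$ has Frobenius norm one, and $[X_1^{1/2},\dots,X_d^{1/2}]$ has orthonormal rows. The constraints and Step 1 thus give
$$\|Z_{rj}\|_F\le2\theta,\qquad\|Z_r\|\le\|Z_r\|_\star\le2\theta.$$
In this proof, put $W_{ij}=q_i^\top X_jq_i$. This matrix is doubly stochastic, and $W_{ij}\Delta_r(i,j)=\|q_i^\top Z_{rj}\|^2$. So $W\circ\Delta_r$ has column sums $\|Z_{rj}\|_F^2$, row sums $\|q_i^\top Z_r\|^2$, and total $\|Z_r\|_F^2$. Part 1 of Lemma 5 applies with $\beta=4\theta^2$. Under row noise, so does part 2.

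*Step 4: rounding preserves each column.* The top eigenvalue of $X_j$ is $\|y_j\|^2\ge W_{jj}=1-\delta_j$. Thus $X_j-y_jy_j^\top$ is positive semidefinite with trace at most $\delta_j$, which gives $\langle q_j,y_j\rangle^2\ge1-2\delta_j$. Choose the sign of $q_j$ so that $\langle q_j,y_j\rangle\in[0,1]$. Then
$$1-\langle q_j,y_j\rangle\le2\delta_j,\qquad\|y_j-q_j\|^2\le4\delta_j.$$
Next, $YY^\top\preceq\sum_jX_j=I$. So in the polar decomposition $Y=\widehat Q|Y|$ we have $0\preceq|Y|\preceq I$, and hence $(I-|Y|)^2\preceq I-|Y|^2$. It follows that
$$\|\widehat Qe_j-y_j\|^2\le1-\|y_j\|^2\le\delta_j.$$
Therefore $\|\widehat Qe_j-q_j\|\le3\sqrt{\delta_j}$. Together with Step 3, this proves the bounds on $\ell_{\rm col}$, MCC and $\ell_F$.

*Step 5: rounding preserves the operator norm.* Column $j$ of $P_rY-Y\Pi_r$ is $Z_{rj}u_j$. This matrix is therefore $Z_r$ times the block-diagonal isometry with blocks $u_1,\dots,u_d$, and its norm is at most $2\theta$. By (2), $\|(Q^\top Y)\circ\Delta_r\|\le2\theta$. We also have $\delta_j\le\sqrt{\delta_j}\le2\theta\sqrt{\mathrm{FC}}\le2\theta\,\mathrm{Adv}$. Lemma 4 now gives
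$$\|Y-Q\|\le8\theta\,\mathrm{Adv}+2\max_j\delta_j\le12\,\theta\,\mathrm{Adv}.$$
Every singular value of $Y$ is within $\|Y-Q\|$ of one, so $\|\widehat Q-Y\|\le\|Y-Q\|$. Hence $\ell_{\rm op}\le24\,\theta\,\mathrm{Adv}=72\,\eta\,\mathrm{Adv}$. ∎

## B Additional discussions

**Stability of structural identifiability.** The model, both assumptions, and the closest stability theorem are due to Zheng et al. (2026a). Zheng et al. (2022, 2026b) and Ng et al. (2023) study exact identifiability from supports. Li et al. (2026) prove approximate subspace identifiability under a different perturbation, a failure of conditional independence among the observations. We know of no earlier matching rates for individual footprint patterns.

**Joint diagonalization.** Lemma 1 relates our problem to finding a common eigenbasis of perturbed commuting projections. Afsari (2008) and Cai and Li (2017) analyze the sensitivity of joint diagonalizers. He and Kressner (2022) bound the off-diagonal residual of a randomized algorithm by the total Frobenius perturbation, with factors polynomial in the dimensions. Those results cover general matrices. Ours use the zero-one spectrum to give optimal eigenbasis errors when each matrix has its own noise budget.

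**Borrowed tools.** Theorem 1 builds on Høyer et al. (2007) and Reichardt (2011). Fractional certificates come from Aaronson (2008) and Tal (2013), and Aaronson showed that their square root measures quantum verification. Thus the two rates in Theorem 2 correspond to finding a latent and to verifying a guess.

The spanning argument in Theorem 3 is the algebraic proof of the Sauer–Shelah lemma (Frankl and Pach, 1983; Smolensky, 1997), and its basis construction follows Möller and Buchberger (1982). The recursion in Lemma 5 is the usual one for edge isoperimetry in the cube. Relaxing orthonormal columns to trace-one matrices is standard; see Gilman et al. (2022).

**Dependence on VC dimension.** Chen et al. (2026) and Hanneke and Shaeiri (2026) show that the quadratic teaching bound of Hu et al. is tight. Any improvement of the order $v^2$ in Theorem 4 would therefore need an argument other than Step 3 of Lemma 5.
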